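# The Exact Price of Decoupling Planning from Feedback over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoupled controller executes an open loop plan with linear feedback around it. On a fixed horizon, under regularity assumptions, such a controller can be optimal to fourth order in the noise level $\epsilon$. This paper determines its performance on long horizons when the optimal motion is periodic, as in locomotion.

The fourth order guarantee fails. The least possible loss per unit time is of order $\epsilon^{8/3}\log^{1/3}(1/\epsilon)$, unless an explicit coefficient vanishes. We find the trade-off between loss and replanning rate, which has a phase transition at the rate $\epsilon^{2/3}$, and the exact leading constant for rates between $\epsilon^{8/3}$ and $\epsilon^{2/3}$. The lower bounds hold for all plans, all time-varying gains and all replanning rules, in every dimension and for underactuated systems. They are attained by a controller whose only replanning step is to reset its clock. With a bounded rate of resets, this controller loses $O(\epsilon^4)$ per unit time.

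## I. INTRODUCTION

Dynamic programming is out of reach for most nonlinear stochastic control problems. The usual substitute is to optimize one noiseless trajectory and track it with linear feedback. Wang, Parunandi, Yu, Kalathil and Chakravorty [1] justify this by a decoupling principle: the loss is $O(\epsilon^2)$. Their learning algorithm, D2C, therefore searches only among decoupled policies.

The constant in that bound depends on the horizon. Yet tasks such as the swimmers of [1] involve a repeated stroke over a long horizon. We ask how much is lost on such a task by restricting the search to decoupled policies. A lower bound on this loss applies to every method that returns such a policy, however much data it uses.

**Related works:** Small noise expansions go back to Fleming [2]. Mohamed et al. [3] and Messerer et al. [4] obtain an $O(\epsilon^4)$ loss for the deterministic optimal feedback, and [3] identifies the linear gain with the same order of loss. These results fix the horizon. Event-triggered replanning is studied experimentally in [5]. The small noise limit of the unrestricted long-run problem is treated in [6], [7].

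Several ingredients below are known. The optimality assumption is the strict dissipativity of economic MPC [8]. Indexing feedback by phase is standard in orbital stabilization [9], and leaving harmless deviations uncorrected is the minimal intervention principle [10]. For phase diffusion see [11], and for the scale $\epsilon^{2/3}$ of a noisy saddle-node see [12]. Testing a noisy Riccati equation with a hyperbolic secant adapts the tail estimates of [13], and the associated extremal problem is that of Bliss [14].

**Contributions:** We prove matching upper and lower bounds on the long-horizon loss of decoupled policies, as a function of the replanning rate. The main step is the lower bound. It reduces an arbitrary affine policy to a scalar gain on the phase error, and then shows that no gain schedule improves on a constant gain.

Section II sets up the problem and Section III states the result. Section IV gives the controller, and Section V proves the lower bounds. Three lemmas are proved in the Appendix.

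## II. PROBLEM FORMULATION

We use the continuous time form of the model in [1]:
$$dx_t=(f(x_t)+Bu_t)\,dt+\epsilon B_w\,dw_t,\qquad 
J^\pi=\mathbb E\Big[\int_0^T\big(l(x_t)+\tfrac12|u_t|_R^2\big)dt+c_T(x_T)\Big].$$
The state lies in $\mathbb R^{n_x}$ and $x_0$ is fixed. Some coordinates may be angles, which are lifted continuously when a linear law is applied to them. The drift $f$ is smooth and Lipschitz, $l$ is smooth and bounded, $c_T$ is bounded, and $|u|_R^2=u'Ru$ with $R\succ0$.

The process $w$ is a standard Brownian motion, and $\operatorname{range}B\subset\operatorname{range}B_w$. This covers both actuator noise and full state noise. Let $J^*$ be the infimum of $J^\pi$ over all nonanticipating controls.

A *decoupled policy* has stopping times $0=\tau_0<\tau_1<\cdots$. At $\tau_i$ it uses the whole past to choose bounded functions $t\mapsto(k_t,K_t)$, and it applies $u_t=k_t+K_tx_t$ until $\tau_{i+1}$. No uniform bound on the gains is imposed. Let $N$ count the replanning times in $(0,T)$, and define the optimal loss
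$$\mathcal L_\beta=\inf\Big\{\frac{J^\pi-J^*}{T}:\ \pi\text{ decoupled},\ \mathbb EN\le\epsilon^\beta T\Big\}.$$
A policy that never replans, such as D2C, is admissible for every $\beta$.

Put $\Sigma=BR^{-1}B'$ and $H(x,p)=l(x)+p\cdot f(x)-\frac12p'\Sigma p$, so that
$$l+\tfrac12|u|_R^2+p\cdot(f+Bu)=H(x,p)+\tfrac12|u+R^{-1}B'p|_R^2. \tag{1}$$

**(A1) Optimal gait.** The noiseless system has a nonconstant $P$-periodic trajectory $\xi$, with image $\Gamma$ and average cost $\rho$. With $d(x)=\min\{\operatorname{dist}(x,\Gamma),1\}$, there is a smooth function $\lambda$, bounded together with its first two derivatives, such that
$$H(x,\nabla\lambda(x))-\rho\ge c_0\,d(x)^2,\qquad c_0>0 .$$

**(A2) Controllability.** The periodic pair $(Df(\xi(t)),B)$ is controllable, and a bounded control steers the noiseless system from $x_0$ to $\Gamma$ in finite time.

Unless stated otherwise, $\epsilon^{-4}\le T\le\epsilon^{-q}$ for an arbitrary fixed $q$. Remark 1 relaxes both limits. Constants $c,C>0$ do not depend on $\epsilon$. We write
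$$L=\log(1/\epsilon),\qquad \omega=\epsilon^{2/3}L^{1/3},\qquad\text{so that }\ \omega^3=\epsilon^2L .$$

## III. A SHARP DECOUPLING PRINCIPLE

### A. Linearization about the Gait

**Lemma 1.** *Near $\Gamma$ there is a smooth function $g\asymp d^2$ such that $\varphi=\lambda+g$ solves $H(x,\nabla\varphi)=\rho$. Put $u^0=-R^{-1}B'\nabla\varphi$ and $b=f+Bu^0$. Then $\xi$ is an orbit of $b$, and $b\cdot\nabla g\le-cg$.*

Fix a small sublevel set $U=\{g<\delta_U\}$. While $x_t\in U$, put $v_t=u_t-u^0(x_t)$. The flow of $b$ contracts the Lipschitz function $\sqrt g$. So if $x$ stays in $U$ on $[t_0,t]$, Gronwall's inequality on the intervals $I_j=[t-j-1,t-j]\cap[t_0,t]$ gives
$$d(x_t)\le Ce^{-c(t-t_0)}d(x_{t_0})+C\sum_{j\ge0}e^{-cj}\Big(\int_{I_j}|v|+\epsilon\operatorname{osc}_{I_j}w\Big). \tag{2}$$

Consider a nominal trajectory $\bar x_t=\xi(t+\theta)$. Let $\bar A_t=Db(\bar x_t)$, with transition matrix $\Phi$, and let $e_t=\dot{\bar x}_t$. Let $n_t$ be the periodic solution of $\dot n=-\bar A'n$ with $n\cdot e=1$, and put $\Pi_t=I-e_tn_t'$. Floquet theory gives
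$$\Phi(t,s)=e_tn_s'+\Pi_t\Phi(t,s),\qquad|\Pi_t\Phi(t,s)|\le Ce^{-c(t-s)}\quad(t\ge s). \tag{3}$$
Split the deviation $y=x-\bar x$ into the *phase error* $\sigma=n\cdot y$ and the transverse part $z=\Pi y$. For small $y$ we have $|z|\le C(d(x)+|y|^2)$.

With $\langle\cdot\rangle$ denoting the average over a period, define
$$\mu_t=\tfrac12n_t\cdot D^2f(\bar x_t)[e_t,e_t],\qquad h_t=\tfrac12D^2u^0(\bar x_t)[e_t,e_t],$$
$$\mu=\langle\mu_t\rangle,\qquad \mathsf D=\langle|B_w'n|^2\rangle,\qquad \mathsf G=\langle n'\Sigma n\rangle .$$
By (A2), $\mathsf D,\mathsf G>0$. Since $n\cdot D^2b[e,e]$ is the derivative of the periodic function $n\cdot\dot e$, we have $\mu=-\langle n\cdot Bh\rangle$. In particular, $\mu\ne0$ implies $h\not\equiv0$.

Every affine law can be written as $u=u^0(\bar x_t)+\alpha_t+(Du^0(\bar x_t)+\Delta_t)y$. For small $y$ it satisfies
$$v=\alpha+\Delta y-h\sigma^2+O(|\sigma||z|+|z|^2+|y|^3), \tag{4}$$
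$$dy=\big(\bar Ay+Bv+O(|y|^2)\big)dt+\epsilon B_wdw, \tag{5}$$
$$dy=\big(\bar Ay+B\alpha+B\Delta y+F_t(y)\big)dt+\epsilon B_wdw. \tag{6}$$
Here $F_t(y)=O(|y|^2)$ is the Taylor remainder of $f$, and
$$n\cdot F_t(y)=\mu_t\sigma^2+O(|\sigma||z|+|z|^2+|y|^3).$$

### B. The Optimal Loss

**Theorem 1.** *Assume (A1), (A2) and $h\not\equiv0$. The following hold as $\epsilon\to0$.*

*(i) $\mathcal L_0=O(\epsilon^4)$, and $\mathcal L_\beta\asymp\epsilon^{4-2\beta}$ for $0<\beta\le2/3$.*

*(ii) If $\mu\ne0$ and $2/3<\beta\le8/3$, then*
$$\boxed{\ \mathcal L_\beta=(1+o(1))\,\frac{\mathsf D}{4\mathsf G}\big((3\beta-2)\mu^2\mathsf D\big)^{1/3}\;\epsilon^{8/3}\log^{1/3}(1/\epsilon).\ }$$

*(iii) If $\mu\ne0$ and $\beta>8/3$, then $\mathcal L_\beta\asymp\epsilon^{8/3}\log^{1/3}(1/\epsilon)$.*

*(iv) If $\mu=0$ and $\beta>2/3$, then $\mathcal L_\beta\asymp\epsilon^{8/3}$.*

Policies that never replan obey the lower bound of (ii) with $\beta=8/3$. For $\beta>q$, the policies attaining (iii) make no replanning at all with probability tending to one.

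Informally, the optimal feedback lets the phase diffuse, whereas an affine law is accurate only near one phase. Holding the phase with gain $\gamma$ costs $\gamma\epsilon^2\mathsf D/(4\mathsf G)$ per unit time. The term $\mu\sigma^2$ defeats that gain at a rate of about $\gamma\exp(-\gamma^3/(3\mu^2\mathsf D\epsilon^2))$. This rate is about $\epsilon^\beta$ when $\gamma=\gamma_\beta\,\omega$, where
$$\gamma_\beta=\big((3\beta-2)\mu^2\mathsf D\big)^{1/3}.$$

**Example.** In the plane take $B=B_w=R=I$. Near the unit circle let $f(x)=|x|^2(-x_2,x_1)$ and $l(x)=\frac12(|x|-1)^2$, with $l$ bounded away from zero elsewhere. Then $\lambda=0$, $\varphi=\frac12(|x|-1)^2$ and $n=e+2\xi$. Hence $\mathsf D=\mathsf G=5$, $\mu=1$, and
$$\mathcal L_{8/3}\sim\tfrac14\,30^{1/3}\,\epsilon^{8/3}\log^{1/3}(1/\epsilon).$$

The proof starts by expressing the loss as a control energy. Put
$$\rho_1=\tfrac12\big\langle\operatorname{tr}(B_w'\nabla^2\varphi(\xi)B_w)\big\rangle,\qquad Q^\pi=\frac1T\,\mathbb E\int_0^T\tfrac12|v_t|_R^2\,1_{x_t\in U}\,dt .$$

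**Lemma 2.** *Fix $\kappa>0$. A policy with $J^\pi/T\le\rho+O(\epsilon^2)$ satisfies*
$$\mathbb E\int_0^Td(x_t)^2dt=O(\epsilon^2T), \tag{7}$$
$$J^\pi/T\ge\rho+\rho_1\epsilon^2+(1-\kappa)Q^\pi-O(\epsilon^4).$$
*Conversely, suppose that the controls are uniformly bounded, that (7) holds, and that with probability $1-O(\epsilon^4)$ the state stays in $U$ from a fixed time on. Then*
$$J^\pi/T\le\rho+\rho_1\epsilon^2+(1+\kappa)Q^\pi+O(\epsilon^4).$$

## IV. DECOUPLED CONTROL WITH CLOCK RESETS

The controller has a phase gain $\gamma\ge0$ and a threshold $\vartheta$, both at most $\epsilon^{2/3}L$.

> **Algorithm 1**
>
> 1) Apply the open loop control that steers $x_0$ to $\Gamma$, and continue the nominal as $\bar x_t=\xi(t+\theta)$.
>
> 2) Apply $u_t=u^0(\bar x_t)+Du^0(\bar x_t)y_t-(\gamma/\mathsf G)R^{-1}B'n_t\,\sigma_t$.
>
> 3) Once per period, if $|\sigma|>\vartheta$, shift $\theta$ so that $\sigma=0$.
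>
> 4) If ever $|y|>\epsilon^{1/2}$, use $u=0$ from then on.

Steps 3 and 4 count as replanning. The shift in step 3 exists and is $O(|\sigma|)$, by the implicit function theorem. No trajectory is optimized online.

**Proposition 1.** *The parameters can be chosen so that $\mathbb EN\le\epsilon^\beta T$, the converse part of Lemma 2 applies, and:*

*(a) $Q^\pi=O(\epsilon^{4-2\beta})$ if $0\le\beta<2/3$;*

*(b) $Q^\pi=O(\epsilon^{8/3})$ if $\beta=2/3$, or if $\mu=0$ and $\beta>2/3$;*

*(c) $Q^\pi\le(1+o(1))\,\gamma_1\epsilon^2\omega\,\mathsf D/(4\mathsf G)$ if $\mu\ne0$ and $\beta>2/3$, for any fixed $\gamma_1>\gamma_\beta$.*

*Proof.* Call the noise *moderate* if $w$ oscillates by at most $\epsilon^{-1/10}$ on every unit interval. The probability that this fails on $[0,T]$ is smaller than every power of $\epsilon$. We stop all recursions at the first failure. The quantities below are polynomially bounded in $1/\epsilon$, so stopping has a negligible effect on their expectations.

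While $|y|\le\epsilon^{1/2}$ we have $|v|\le C\epsilon$. By (2), moderate noise then gives $d(x)+|z|\le C\epsilon^{9/10}$, and $\sigma$ moves by at most $C\epsilon^{9/10}$ within a period. So step 4 is never triggered. Inequality (2) also gives $\mathbb E\,d(x_t)^4=O(\epsilon^4)$ after step 1. Hence the converse part of Lemma 2 applies.

Let $\sigma_j^-$ and $\sigma_j$ be the phase errors just before and just after the $j$th check. Integrating (6) over a period gives
$$\sigma_{j+1}^-=\sigma_j+P(\mu\sigma_j^2-\gamma\sigma_j)+\epsilon\sqrt{\mathsf DP}\,Z_j+O(\epsilon^{3/2}), \tag{8}$$
where $Z_j$ is standard normal given the past.

*Case $\beta<2/3$.* Take $\gamma=0$ and $\vartheta=K\epsilon^{1-\beta/2}$. By (8), the mean increase of $\sigma^2$ in a period is $(\mathsf DP+o(1))\epsilon^2$. Each reset lowers $\sigma^2$ by at least $\vartheta^2$. Thus $\mathbb EN\le2\mathsf DK^{-2}\epsilon^\beta T$, which meets the budget for large $K$. Since $|v|\le C|y|^2$, we get $Q^\pi\le C(\vartheta^4+\epsilon^4)$. This proves (a).

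*Case $\beta\ge2/3$.* Take $\gamma\ge\epsilon^{2/3}$, and put
$$X=\sigma\sqrt\gamma/\epsilon,\qquad\tilde\mu=\mu\epsilon\gamma^{-3/2},\qquad\mathcal U(X)=\tfrac12X^2-\tfrac13\tilde\mu X^3 .$$
Then (8) reads
$$X_{j+1}^-=X_j-P\gamma\,\mathcal U'(X_j)+\sqrt{\mathsf DP\gamma}\,Z_j+O(\gamma\epsilon^{1/6}).$$
Let the threshold for $|X|$ be $X_*=O(\sqrt L)$, with $|\tilde\mu|X_*\le1-\kappa$. Below the threshold, $|\mathcal U'|\ge\kappa|X|$, $\mathcal U''\le3$ and $\mathcal U\ge X^2/6$.

Let $\mathcal V=\exp(2(1-\kappa)\mathcal U/\mathsf D)$. Taylor's formula gives
$$\mathbb E[\mathcal V(X_{j+1}^-)\mid\text{past}]-\mathcal V(X_j)\le P\gamma\,\mathcal V(X_j)\Big(4-\frac{2\kappa(1-\kappa)}{\mathsf D}\mathcal U'(X_j)^2\Big)\le\gamma\big(C_\kappa-\mathcal V(X_j)\big).$$
A reset lowers $\mathcal V$ to $1$ from at least
$$\mathcal V_*=\exp\Big(\frac{2(1-\kappa)}{\mathsf D}\big(\tfrac12X_*^2-\tfrac13|\tilde\mu|X_*^3\big)\Big).$$
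Summing over $j$,
$$\gamma\sum_j\mathbb E\,\mathcal V(X_j)+(\mathcal V_*-1)\,\mathbb EN\le C_\kappa\gamma T. \tag{9}$$
So every moment of $X_j$ is bounded on average over $j$. If $\tilde\mu\to0$, the same summation with $X^2$ in place of $\mathcal V$ shows that the average of $\mathbb EX_j^2$ is at most $\mathsf D/2+o(1)$.

Now $v=-(\gamma/\mathsf G)R^{-1}B'n\,\sigma+O(|y|^2)$. For the first term, the time average of $\frac12\mathbb E|\cdot|_R^2$ is $\gamma\epsilon^2/(2\mathsf G)$ times the average of $\mathbb EX_j^2$, up to $o(\gamma\epsilon^2)$. For the second term it is $O(\epsilon^4/\gamma^2)$. It remains to choose the parameters.

- If $\mu=0$, take $\gamma=\epsilon^{2/3}$ and $X_*=K\sqrt L$. For large $K$, (9) meets the budget.
- If $\mu\ne0$ and $\beta=2/3$, take $\gamma=K\epsilon^{2/3}$, $\kappa=\frac12$ and $X_*=1/(2|\tilde\mu|)$. Then $\mathcal V_*\ge e^{cK^3}$, and a large $K$ meets the budget. This completes (b).
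- For (c), take $\gamma=\gamma_1\omega$ and $X_*=(1-\kappa)/|\tilde\mu|$. As $\kappa\to0$, $L^{-1}\log\mathcal V_*$ tends to $\gamma_1^3/(3\mu^2\mathsf D)>\beta-2/3$, so a small $\kappa$ meets the budget. Here $\tilde\mu\to0$ and $\epsilon^4/\gamma^2=o(\gamma\epsilon^2)$, which gives (c). ∎

Lemma 2 and the case $\beta=0$ yield
$$J^*/T=\rho+\rho_1\epsilon^2+O(\epsilon^4). \tag{10}$$
All upper bounds in Theorem 1 follow.

## V. NO DECOUPLED POLICY DOES BETTER

### A. Reduction to One Plan

Consider an admissible policy with loss $O(\epsilon^2)$. By Lemma 2 and (10), $Q^\pi$ is at most $(1+\kappa)$ times the loss, plus $O(\epsilon^4)$. Let $\bar Q>0$ be an upper bound for $Q^\pi$.

Choose a time window of length $W=o(T)$ uniformly at random, and condition on the past at its start. Move the time origin there. The initial state and the plan in force are now deterministic. Let $\tau$ be the next replanning time, and let $\zeta$ be the minimum of $\tau$, $W$ and the exit time from $U$. By (7) and Markov's inequality, some window and some past satisfy
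$$d(x_0)\le C\epsilon,\qquad\mathbb P(\tau\le W)\le C\epsilon^\beta W,\qquad\mathbb E\int_0^\zeta\tfrac12|v|_R^2\,dt\le(1+\kappa)\bar QW, \tag{11}$$
where $C$ depends on $\kappa$.

Start the nominal $\bar x$ at the point of $\Gamma$ nearest to $x_0$. Describe the plan by the deterministic functions $\alpha,\Delta$ of Section III, and put $\tilde v_t=v_t1_{t<\zeta}$.

**Lemma 3.** *Suppose that $W\to\infty$, $\epsilon W^{3/2}\to0$, $d(x_0)\le C\epsilon$, $\mathbb P(\tau\le W)\to0$ and $\mathbb E\int|\tilde v|^2\le C\epsilon^2$. Let $t_1$ be a fixed positive fraction of $W$. Then $\mathbb P(\zeta=W)\to1$, $\sup_{t\le\zeta}|y_t|=O_{\mathbb P}(\epsilon\sqrt W)$, and*
$$\int_{t_1}^W\big(|\alpha|^2+\epsilon^2W|\Delta e|^2+\epsilon^2|\Delta|^2+\epsilon^4W^2|h|^2\big)dt\le C\,\mathbb E\int_0^W|\tilde v|^2dt+o(\epsilon^4W^3). \tag{12}$$

*Proof.* By (2), leaving $U$ under moderate noise requires $\int|\tilde v|^2\ge c$. This has probability $O(\epsilon^2)$, which proves the first claim.

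Let $d\hat y=(\bar A\hat y+B\tilde v)dt+\epsilon B_wdw$ with $\hat y_0=0$, and split $\hat y$ into $\hat\sigma$ and $\hat z$. By (3), $\sup|\hat y|=O_{\mathbb P}(\epsilon\sqrt W)$ and $\hat z_t=O_{\mathbb P}(\epsilon)$. By (5), up to time $\zeta$,
$$|y_t-\hat y_t|\le C\epsilon+CW\sup_{r\le t}|y_r|^2,\qquad|z_t-\hat z_t|\le C\epsilon e^{-ct}+C\sup_{r\le t}|y_r|^2 .$$
Since $\epsilon W^{3/2}\to0$, a continuity argument gives the second claim, together with
$$\sup_{t\le\zeta}|\sigma-\hat\sigma|=o_{\mathbb P}(\epsilon\sqrt W),\qquad\sup_{t_1\le t\le\zeta}|z-\hat z|=o_{\mathbb P}(\epsilon). \tag{13}$$

For $t\in[t_1,W]$ put $Y_t=(\hat\sigma_t/(\epsilon\sqrt W),\hat z_t/\epsilon)\in\mathbb R\times n_t^\perp$. If $\tilde v$ were zero, $Y_t$ would have a centered Gaussian law $\mathbb P_t^0$. Its covariance is bounded above and below, uniformly in $t$. Indeed, the first variance is $\mathsf Dt/W+o(1)$, the transverse block is nondegenerate by controllability, and the cross covariance is $O(W^{-1/2})$.

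We use two published facts.

- The law of a Brownian motion plus an adapted drift $a$ has relative entropy at most $\frac12\mathbb E\int|a|^2$ with respect to Wiener measure [15].
- A nonzero real polynomial $p$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|p|\le\eta\|p\|_{L^2})\le C\sqrt\eta$ [16].

Since $\operatorname{range}B\subset\operatorname{range}B_w$, the first fact bounds the entropy of the law of $Y_t$ relative to $\mathbb P_t^0$ by a constant. Hence $\mathbb P(Y_t\in E)\le C/\log(1/\mathbb P_t^0(E))$ for every measurable set $E$.

Let $m_t^2$ be the integrand on the left of (12). Then $m_t$ is comparable to the norm of the coefficients of
$$p_t(Y)=\alpha_t+\epsilon\sqrt W\,\Delta_te_t\,Y_1+\epsilon\,\Delta_tY_\perp-\epsilon^2W\,h_tY_1^2 .$$
Apply the second fact to the largest component of $p_t$. For a small fixed $\eta$ we obtain $\mathbb P(|p_t(Y_t)|\ge\eta m_t)\ge3/4$.

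By (4) and (13), $\tilde v_t=p_t(Y_t)+o_{\mathbb P}(m_t+\epsilon^2W)$, uniformly in $t$. Therefore $m_t^2\le C\,\mathbb E|\tilde v_t|^2+o(\epsilon^4W^2)$. Integration gives (12). ∎

**Lower bounds in (i) and (iv).** Put $\beta'=\min(\beta,2/3)>0$, and suppose that $\mathcal L_\beta=o(\epsilon^{4-2\beta'})$ along a sequence. We can then choose $W\to\infty$ with $W=o(\epsilon^{-\beta'})$ and $\bar Q=o(\epsilon^4W^2)$. By (11), Lemma 3 applies and the right side of (12) is $o(\epsilon^4W^3)$. The left side is at least $c\,\epsilon^4W^3$, because $h\not\equiv0$. This is a contradiction. ∎

### B. The Cost of the Phase Gain

Now let $\mu\ne0$ and $\nu=\beta-2/3\in(0,2]$. Reversing the signs of $e$ and $n$ if necessary, assume $\mu>0$. Suppose that $\mathcal L_\beta<\Lambda\epsilon^2\omega$ along a sequence. We must show that $\Lambda\ge\gamma_\beta\mathsf D/(4\mathsf G)$.

Fix a large $M$. Take $W=(M+1)/\omega$, $t_1=1/\omega$ and $\bar Q=(1+2\kappa)\Lambda\epsilon^2\omega$. In this subsection and the next, constants may depend on $M$, $\Lambda$ and $\kappa$. Since $\epsilon W^{3/2}=O(L^{-1/2})$, Lemma 3 applies. In the norm of $L^2(t_1,W)$ it gives
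$$\|\alpha\|\le C\epsilon,\qquad\|\Delta e\|\le C\sqrt\omega,\qquad\|\Delta\|\le C. \tag{14}$$

In the slow time $s=\omega(t-t_1)\in[0,M]$, define
$$\gamma^\epsilon(s)=-\frac{n_t\cdot B\Delta_te_t}{\omega},\qquad a^\epsilon(s)=\frac{n_t\cdot B\alpha_t}{\epsilon\sqrt\omega},\qquad \mathcal B^\epsilon(s)=\sqrt\omega\int_{t_1}^tn\cdot B_w\,dw .$$
By (14), along a subsequence $\gamma^\epsilon\rightharpoonup\gamma$ and $a^\epsilon\rightharpoonup a$ in $L^2(0,M)$. The Gaussian martingale $\mathcal B^\epsilon$ converges in law to a Brownian motion $\mathcal B$ of variance $\mathsf Ds$. Let $V$ solve
$$V'=\mathsf D-2\gamma V,\qquad V(0)=0. \tag{15}$$

**Proposition 2.** $\displaystyle\int_0^M\gamma^2V\,ds\le2\mathsf G\,(1+2\kappa)^2\Lambda\,(M+1)$.

*Proof.* Put $X^\epsilon(s)=\sqrt\omega\,\hat\sigma_t/\epsilon$. Then $X^\epsilon=X^\epsilon(0)+I^\epsilon+\mathcal B^\epsilon$, where
$$I^\epsilon(s)=\frac{\sqrt\omega}{\epsilon}\int_{t_1}^tn\cdot B\tilde v\,dr .$$
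We claim that $I^\epsilon(s)=\int_0^s(a^\epsilon-\gamma^\epsilon X^\epsilon)+o_{\mathbb P}(1)$, both at each $s$ and in $L^2(0,M)$.

Insert (4). The nonlinear terms contribute $O_{\mathbb P}(\sqrt\omega\,\epsilon W^2)=O_{\mathbb P}(L^{-1/2})$, and (13) lets us replace $\sigma$ by $\hat\sigma$. It remains to treat $\Delta z$. Let
$$z_t^w=\epsilon\int_{t_1}^t\Pi_t\Phi(t,r)B_w\,dw_r .$$
By (3) and (5), $\|z-z^w\|=O_{\mathbb P}(\epsilon)$, so this part contributes $O_{\mathbb P}(\sqrt\omega)$. The covariance kernel of $z^w$ is $O(\epsilon^2e^{-c|t-r|})$, so the contribution of $z^w$ is centered with variance $O(\omega\|\Delta\|^2)$. This proves the claim.

The primitives of $\gamma^\epsilon$ converge uniformly. Also $X^\epsilon(0)$ is tight and independent of $\mathcal B^\epsilon$. By variation of constants, along a subsequence the finite-dimensional laws of $(X^\epsilon,I^\epsilon)$ converge to those of $(X,I)$, where
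$$dX=(a-\gamma X)ds+d\mathcal B,\qquad I(s)=\int_0^s(a-\gamma X).$$
The conditional variance of $X(s)$ given $X(0)$ is $V(s)$.

On a fixed interval $[s,s']$, the Cauchy–Schwarz inequality gives
$$\frac{(I^\epsilon(s')-I^\epsilon(s))^2}{s'-s}\le(\mathsf G+o(1))\,\epsilon^{-2}\int_t^{t'}|\tilde v|_R^2\,dr .$$
Sum over a partition, apply Fatou's lemma, and refine the partition. This yields
$$\mathsf G\liminf\epsilon^{-2}\,\mathbb E\int|\tilde v|_R^2\ \ge\ \mathbb E\int_0^M(a-\gamma X)^2\ \ge\ \int_0^M\gamma^2V .$$
Now use (11). ∎

### C. The Gain Must Prevent Phase Slips

**Proposition 3.** *Every $\psi\in H_0^1(0,M)$ satisfies*
$$\Big(\int_0^M(\gamma\psi-2\psi')^2ds\Big)^2\ge\frac{32}3\,\gamma_\beta^3\int_0^M\psi^4ds. \tag{16}$$

*Proof.* By density we may take a nonzero $\psi\in C_c^1(0,M)$.

*Step 1: two events.* Let $\mathcal G$ be the event on which all of the following hold:

- $\tau>W$ and $\int|\tilde v|^2\le c_1$, where the small constant $c_1$ is chosen in Step 3;
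- the noise is moderate on $[0,W]$;
- $\|z^w\|\le C\epsilon\sqrt W$;
- $L^{-1/2}\mathcal B^\epsilon$ has Hölder-$\frac13$ norm at most $C$.

For large $C$, Gaussian concentration shows that the last three conditions fail with probability $O(\epsilon^2)$. By (11), the first fails with probability $O(\epsilon^\nu+\epsilon^2)$. Hence $\mathbb P(\mathcal G^c)=O(\epsilon^\nu)$. On $\mathcal G$ we have $\zeta=W$, by (2).

Let $\mathcal A=\{\zeta>t_1,\ |y_{t_1}|\le\omega L^{-1/4}\}$. This event is determined at time $t_1$. Since $\epsilon\sqrt W=O(\omega L^{-1/2})$, Lemma 3 gives $\mathbb P(\mathcal A)\to1$. The pathwise estimates below are made on $\mathcal A\cap\mathcal G$.

*Step 2: a scalar equation at every scale.* Let $\omega\le r\le\delta_0$, with $\delta_0$ small, and put $\eta=\sqrt r+L^{-1/4}$. Suppose that $|\sigma|\le r$ on $[t_1,t']$, where $t_1\le t\le t'\le W$ and $t'-t\le K/r$. We claim that
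$$\sigma_{t'}-\sigma_t=\int_t^{t'}(\mu\sigma^2-\omega\gamma^\epsilon\sigma)+\frac{\omega}{\sqrt L}\big(\mathcal B^\epsilon(s')-\mathcal B^\epsilon(s)\big)+O_K(r\eta). \tag{17}$$

By (6), $z-z^w$ solves a linear equation with matrix $\bar A+\Pi B\Delta$ and forcing
$$\Pi\big(B\alpha+B\Delta e\,\sigma+B\Delta z^w+F(y)\big).$$
By (3), (14) and Gronwall's inequality, its propagator on transverse vectors over a time $\ell$ is at most $C\exp(-c\ell+C\sqrt\ell)\le C'e^{-c\ell/2}$.

As long as $|z|\le r$, the four forcing terms are respectively $O(\epsilon)$ in $L^2$, $O(r\sqrt\omega)$ in $L^2$, $O(\epsilon\sqrt W)$ in $L^1$, and $O(r^2)$ in $L^\infty$. Also $\sup|z^w|\le C\epsilon^{9/10}$. Young's inequality gives
$$\sup_{[t_1,t']}|z|\le Cr\eta,\qquad\|z\|_{L^2(t,t')}\le C_Kr\eta .$$
The first bound shows, by continuity, that $|z|\le r$ throughout.

Now take the $n$-component of (6). The integrals over $[t,t']$ of $|\alpha|$, $|\Delta||z|$, $|\sigma||z|$, $|z|^2$ and $|y|^3$ are all $O_K(r\eta)$. This proves (17) with $\mu_t$ in place of $\mu$. That version shows that $\sigma$ oscillates by $O_K(r\eta)$ within a period. Replacing $\mu_t$ by its mean on each period therefore adds an error $O_K(r\eta)$, and (17) follows.

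*Step 3: the phase error stays of order $\omega$.* Choose $\delta$ small and $K_0$ large. Let $K_0\omega\le r\le\delta$, and apply (17) at scale $2r$. On an interval of length at most $8/(\mu r)$, the gain term is $O(r/\sqrt{K_0})$ by (14), and the noise term is $O(r/K_0)$. So, until $|\sigma|$ first exceeds $2r$, every such interval satisfies
$$\Big|\sigma_{t'}-\sigma_t-\mu\int_t^{t'}\sigma^2\Big|\le r/8. \tag{18}$$

Suppose that $|\sigma|$ reaches $r=K_0\omega$ before the support of $\psi$ ends. The value first reached cannot be $-r$. To see this, consider the final passage from $-r/2$ to $-r$. If it lasts at most $8/(\mu r)$, then (18) bounds its increment below by $-r/8$. If it lasts longer, then (18) makes the increment over its last $8/(\mu r)$ time units positive. Both are impossible.

So $\sigma$ reaches $+r$. By (18) it then stays above $7r/8$ and reaches $2r$ within time $8/(\mu r)$. Repeating this doubling takes total time at most $16/(\mu K_0\omega)$, which fits in the window for large $K_0$. Thus, for some $r\in(\delta/2,\delta]$, the phase error passes from $r$ to $2r$ within time $16/(\mu\delta)$.

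On the other hand, (2) and Gronwall's inequality show that during this passage $x$ stays within $C_\delta(\sqrt{c_1}+\epsilon^{9/10})$ of a copy of the nominal shifted in time by $O(\delta)$. Along such a copy, $\sigma$ is constant up to $O(\delta^2)$. For small $\delta$, and then small $c_1$, this is a contradiction. Hence $|\sigma|\le K_0\omega$ until the support of $\psi$ ends.

*Step 4: a Gaussian obstruction.* By (17), up to that time $S=\sigma/\omega$ satisfies
$$S(s)=S(0)+\int_0^s(\mu S^2-\gamma^\epsilon S)+L^{-1/2}\mathcal B^\epsilon(s)+o(1),$$
uniformly on $\mathcal A\cap\mathcal G$. Thus $S$ is within $o(1)$ of a fixed compact set of continuous functions. Weak convergence is uniform on compact sets, so $\int\psi^2(\gamma^\epsilon-\gamma)S=o(1)$.

Integrate the equation against $\psi^2$, integrate by parts, and complete the square. With $\mathcal E=\int(\gamma\psi-2\psi')^2$,
$$L^{-1/2}\int\psi^2\,d\mathcal B^\epsilon=\int\big[(\gamma\psi-2\psi')\psi S-\mu\psi^2S^2\big]+o(1)\le\frac{\mathcal E}{4\mu}+o(1).$$
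The left side is a centered Gaussian variable, independent of $\mathcal A$, with variance $(\mathsf D\int\psi^4+o(1))/L$. On $\mathcal A$ it can exceed the right side only if $\mathcal G$ fails. The Gaussian tail therefore gives
$$\mathbb P(\mathcal A)\exp\Big(-L\Big[\frac{\mathcal E^2}{32\mu^2\mathsf D\int\psi^4}+o(1)\Big]\Big)\le Ce^{-\nu L}.$$
So $\mathcal E^2\ge32\nu\mu^2\mathsf D\int\psi^4$. This is (16), because $\gamma_\beta^3=3\nu\mu^2\mathsf D$. ∎

### D. A Constant Gain Is Optimal

**Lemma 4.** *If $\gamma\in L^2(0,M)$ satisfies (16) and $V$ solves (15), then*
$$\int_0^M\gamma^2V\,ds\ge\big(\tfrac12\mathsf D\gamma_\beta-o(1)\big)M\qquad(M\to\infty),$$
*uniformly in $\gamma$.*

Combine Propositions 2 and 3 with Lemma 4. Letting $M\to\infty$ and then $\kappa\to0$ gives $\Lambda\ge\gamma_\beta\mathsf D/(4\mathsf G)$. This is the lower bound in (ii). The lower bound in (iii) follows because $\mathcal L_\beta$ is nondecreasing in $\beta$. Theorem 1 is proved. ∎

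**Remark 1 (Horizon).** The condition $T\ge\epsilon^{-4}$ absorbs the $O(1)$ boundary terms in Lemma 2. If $x_0\in\Gamma$ and $c_T$ is the function $\lambda+\chi(g)$ of Appendix B, those terms equal a common constant plus $O(\epsilon^2)$. The proofs of (ii) and (iii) then need only $\omega T\to\infty$, so they hold as soon as $T\ge\epsilon^{-2/3}$.

The condition $T\le\epsilon^{-q}$ can be dropped if $\Gamma$ is reachable from every state, with uniform bounds on time and control. One restarts Algorithm 1 every $\epsilon^{-j}$ time units, for a fixed $j>\max(4,\beta)$.

## VI. CONCLUSIONS

On a long periodic task, a time-indexed plan with linear feedback must hold a phase that the optimal controller leaves free. This changes the loss per unit time from $\epsilon^4$ to $\epsilon^{8/3}$, with an extra factor $\log^{1/3}(1/\epsilon)$ when $\mu\ne0$. No choice of plan or gains avoids it. Replanning at a rate $\epsilon^\beta$ with $\beta>2/3$ affects only the constant, while clock resets at a bounded rate restore fourth order optimality.

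The analysis does not identify the constant for $\beta>8/3$. It also does not cover quasi-periodic or chaotic optimal motions.

## REFERENCES

[1] R. Wang, K. Parunandi, D. Yu, D. Kalathil, and S. Chakravorty, "Decoupled data based approach for learning to control nonlinear dynamical systems," arXiv:1904.08361, 2019.

[2] W. H. Fleming, "Stochastic control for small noise intensities," *SIAM J. Control*, vol. 9, 1971.

[3] M. N. G. Mohamed, S. Chakravorty, R. Goyal, and R. Wang, "On the feedback law in stochastic optimal nonlinear control," arXiv:2004.01041, 2020.

[4] F. Messerer, K. Baumgärtner, S. Lucia, and M. Diehl, "Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty," *IEEE Control Syst. Lett.*, 2024.

[5] M. N. G. Mohamed, S. Chakravorty, and D. A. Shell, "Experiments with tractable feedback in robotic planning under uncertainty," arXiv:2002.10505, 2020.

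[6] A. Arapostathis, A. Biswas, and V. S. Borkar, "Controlled equilibrium selection in stochastically perturbed dynamics," *Ann. Probab.*, vol. 46, 2018.

[7] N. Anantharaman, "On the zero-temperature or vanishing viscosity limit for certain Markov processes arising from Lagrangian dynamics," *J. Eur. Math. Soc.*, vol. 6, 2004.

[8] M. Zanon, L. Grüne, and M. Diehl, "Periodic optimal control, dissipativity and MPC," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[9] A. S. Shiriaev, L. B. Freidovich, and S. V. Gusev, "Transverse linearization for controlled mechanical systems with several passive degrees of freedom," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[10] E. Todorov and M. I. Jordan, "Optimal feedback control as a theory of motor coordination," *Nature Neuroscience*, vol. 5, 2002.

[11] A. Demir, A. Mehrotra, and J. Roychowdhury, "Phase noise in oscillators: a unifying theory and numerical methods for characterization," *IEEE Trans. Circuits Syst. I*, vol. 47, 2000.

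[12] N. Berglund and B. Gentz, *Noise-Induced Phenomena in Slow-Fast Dynamical Systems*. Springer, 2006.

[13] J. A. Ramírez, B. Rider, and B. Virág, "Beta ensembles, stochastic Airy spectrum, and a diffusion," *J. Amer. Math. Soc.*, vol. 24, 2011.

[14] G. A. Bliss, "An integral inequality," *J. London Math. Soc.*, vol. 5, 1930.

[15] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[17] S. Bittanti, P. Colaneri, and G. De Nicolao, "The periodic Riccati equation," in *The Riccati Equation*. Springer, 1991.

## APPENDIX

### A. Proof of Lemma 1

Put $\tilde l=H(x,\nabla\lambda)-\rho$ and $b_\lambda=f-\Sigma\nabla\lambda$. Integrating (1) over the gait shows that $\tilde l=0$ on $\Gamma$ and that $\xi$ is an orbit of $b_\lambda$. So $\Gamma$ is an embedded closed curve, and $(\xi,0)$ is a periodic orbit of the Hamiltonian
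$$H(x,\nabla\lambda+p)-\rho=\tilde l(x)+p\cdot b_\lambda(x)-\tfrac12p'\Sigma p .$$

Linearize along this orbit, restrict to the zero energy level, and take the quotient by the flow direction. The result is the Hamiltonian system of a periodic LQ problem on $\mathbb R^{n_x}/\mathbb R\dot\xi$. Its pair is controllable by (A2), and its state weight is positive definite by (A1). Such a problem has a stabilizing periodic Riccati solution [17]. Hence the orbit is hyperbolic in its energy level, and its stable space is a graph over the transverse state variables.

The local stable manifold is therefore a smooth Lagrangian graph over a tube around $\Gamma$, contained in the zero energy level. The corresponding closed one-form vanishes on $\Gamma$, so it equals $dg$ for some $g$ with $g=0$ and $\nabla g=0$ on $\Gamma$. Thus $H(x,\nabla\lambda+\nabla g)=\rho$, and
$$b\cdot\nabla g=-\tilde l-\tfrac12\nabla g'\Sigma\nabla g\le-c_0d^2 .$$
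Integrating along the flow of $b$, which converges to $\Gamma$, gives $g\ge cd^2$. Taylor's formula gives $g\le Cd^2$. ∎

### B. Proof of Lemma 2

For a smooth $\Theta$ that is bounded together with two derivatives, (1) and Itô's formula give
$$J^\pi=O(1)+\mathbb E\int_0^T\Big[H(x,\nabla\Theta)+\frac{\epsilon^2}2\operatorname{tr}(B_w'\nabla^2\Theta B_w)+\frac12|u+R^{-1}B'\nabla\Theta|_R^2\Big]dt. \tag{19}$$
The $O(1)$ term is $\Theta(x_0)+\mathbb E(c_T-\Theta)(x_T)$. The choice $\Theta=\lambda$ proves (7).

Let $k=\frac12\operatorname{tr}(B_w'\nabla^2\varphi B_w)$. We construct a smooth $\varphi_1$, supported in $U$, with
$$b\cdot\nabla\varphi_1+k-\rho_1=O(d^2)\quad\text{on }U.$$
Since $k-\rho_1$ has mean zero along $\xi$, a first choice makes the residual $r$ vanish on $\Gamma$. Then $\nabla r\perp e$ there. Add a function that vanishes on $\Gamma$ and whose gradient at $\xi(t)$ is
$$\int_t^\infty\Phi(s,t)'\nabla r(\xi(s))\,ds.$$
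By (3), this integral converges, is periodic, and is orthogonal to $e_t$. The addition cancels the gradient of the residual on $\Gamma$. Finally, cut off away from $\Gamma$.

Let $\chi$ be smooth, with $\chi(s)=s$ on $[0,\delta_U]$, $0\le\chi'\le1$, and $\chi$ constant beyond $2\delta_U$. Extend $\chi(g)$ by that constant, and take $\Theta=\lambda+\chi(g)+\epsilon^2\varphi_1$.

On $U$, the bracket in (19) equals
$$\rho+\rho_1\epsilon^2+\tfrac12|v+O(\epsilon^2)|_R^2+O(\epsilon^2d^2+\epsilon^4).$$
Off $U$, concavity of $H$ in $p$ gives $H(x,\nabla\Theta)\ge\rho$. Since $d\ge c$ there, the bracket is at least $\rho+\rho_1\epsilon^2-C\epsilon^2d^2$. Together with (7), Young's inequality and $T\ge\epsilon^{-4}$, this proves the lower bound.

For the converse, apply the same identity from the given fixed time until the first exit from $U$. The remaining cost is $O(1+\epsilon^4T)$. ∎

### C. Proof of Lemma 4

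Here constants do not depend on $M$ or $\gamma$. We may assume $\int_0^M\gamma^2V\le CM$. Put $A(s)=\int_0^s\gamma$.

*Endpoints.* Equation (15) and the Cauchy–Schwarz inequality give $\max V\le\mathsf DM+CM\sqrt{\max V}$, so $V\le CM^2$. On any unit interval they give $\mathsf D\le\max V+C\sqrt{M\max V}$. Hence there are $s_0\in[0,1]$ and $s_1\in[M-2,M-1]$ with $V(s_i)\ge c/M$.

Let $\iota=M^{-3}$. Since $(\sqrt V)'\ge-|\gamma|\sqrt V$, the function $\sqrt V$ drops by at most $C/M$ on $[s_i,s_i+\iota]$. So for large $M$ we have $V\ge c/(2M)$ there, and $A$ varies there by at most $1$. Also $e^{2A}V$ is increasing, so
$$A(s)\ge A(s_0)-C\log M\qquad(s\ge s_0). \tag{20}$$

*The cost controls the total gain.* Equation (15) gives the identity
$$\gamma^2V=\frac{\mathsf D}2\gamma-\frac{\mathsf D}4(\log V)'+\frac{(V')^2}{4V}.$$
Therefore
$$\int_0^M\gamma^2V\ge\frac{\mathsf D}2\big(A(s_1)-A(s_0)\big)-C\log M. \tag{21}$$

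*Inequality (16) forces the total gain to be large.* On $(s_0,s_1+\iota)$ put
$$j_-(s)=\int_{s_0}^se^{-A},\qquad j_+(s)=\int_s^{s_1+\iota}e^{-A},\qquad r=\log\frac{j_-}{j_+}.$$
The variable $r$ increases through all of $\mathbb R$. The function $\varrho=ds/dr=e^Aj_-j_+/(j_-+j_+)$ satisfies $d\varrho/ds=\gamma\varrho-\tanh(r/2)$.

For $\eta\in C_c^1(\mathbb R)$ take $\psi=\sqrt\varrho\,\eta(r)$. Then
$$\int(\gamma\psi-2\psi')^2ds=\int\big(\eta\tanh\tfrac r2-2\eta'\big)^2dr=\int(\eta^2+4\eta'^2)\,dr,\qquad\int\psi^4ds=\int\varrho^3\eta^4dr .$$
For $\eta=\operatorname{sech}(r/2)$ we have $\int(\eta^2+4\eta'^2)=16/3$ and $\int\eta^4=8/3$, and $(16/3)^2/(8/3)=32/3$.

Given $\kappa>0$, fix a compactly supported $\eta$ close to this function. By (16) and Jensen's inequality, every translate of $\eta$ satisfies
$$\frac{\int\varrho\,\eta^4dr}{\int\eta^4dr}\le\Big(\frac{\int\varrho^3\eta^4dr}{\int\eta^4dr}\Big)^{1/3}\le\frac{1+\kappa}{\gamma_\beta}.$$
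Integrate over the translates whose support meets $[r(s_0+\iota),r(s_1)]$. Since $\varrho\,dr=ds$,
$$s_1-s_0-\iota\le\frac{1+\kappa}{\gamma_\beta}\big(r(s_1)-r(s_0+\iota)+C_\kappa\big).$$

By (20), $j_\pm\le M^Ce^{-A(s_0)}$. Moreover $j_-(s_0+\iota)\ge\iota e^{-A(s_0)-1}$ and $j_+(s_1)\ge\iota e^{-A(s_1)-1}$. Hence
$$r(s_1)-r(s_0+\iota)\le A(s_1)-A(s_0)+C\log M .$$
It follows that $A(s_1)-A(s_0)\ge\gamma_\beta M/(1+\kappa)-C_\kappa\log M$. Insert this in (21), let $M\to\infty$, and then let $\kappa\to0$. ∎
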